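\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\mean}{mean}
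\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}

\title{Which Functions Does One Softmax Attention Layer Learn?\\ A Characterization Through Cumulants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which functions a single softmax attention layer can approximate when the number of heads is unlimited. Identify a context with the empirical distribution of its tokens. A continuous target is approximable, uniformly in the sequence length and on every bounded set of tokens, if and only if it is a query-independent affine function on one-token contexts, additive under convolution of contexts, and continuously differentiable in the token frequencies. Equivalently, it is a limit of linear combinations of cumulants of the context. Random frozen query-key matrices reach the whole class. On a finite set of inputs, identities between convolutions are the only obstruction to exact interpolation.

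We then show that such layers can be learned with no bound on the weights, the number of heads or the sequence length. It suffices that replacing one of $N$ tokens moves the output by $O(1/N)$. For a fixed query and token dimension $d$, and contexts with no nearly antipodal tokens, the minimax squared error over these layers is $\Theta((\log n)^{2d}/n)$ with $n$ samples. Least squares on random heads attains it up to a factor $\log\log n$. When the sensitivity bound holds on twice the radius of the data, the sample complexity at any fixed accuracy is polynomial in $d$. ReLU attention behaves differently in both respects.
\end{abstract}

\section{Introduction}

The attention layer \cite{vaswani} is the only part of a transformer in which tokens interact. Its counterpart among fully connected networks, the single hidden layer, has a classical description: with a continuous non-polynomial activation it approximates every continuous function on every compact set \cite{leshno}. Learning with it therefore requires a restriction on its size or its weights.

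Fu, Guo, Bai and Mei \cite{fu} asked which functions one attention layer can learn from a reasonable number of samples. They replaced softmax by an entrywise ReLU and froze the query-key matrices at random values. They proved that the resulting model learns averages $\frac1N\sum_iF(x_0,x_i)$ of analytic functions of a query and a key, with at most logarithmic dependence on the length $N$. They left the expressivity of softmax attention open. The softmax normalizer couples all the keys, so a head is no longer an average of pairwise terms, and it is not evident even what the target class should be. We study the following question.
\begin{center}
\emph{Exactly which functions can \textbf{one softmax layer} approximate, and how many samples do they require?}
\end{center}

We keep the input model of \cite{fu} and restore the softmax. Our results are the following.
\begin{itemize}[leftmargin=2em]
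\item We give a necessary and sufficient condition for a target to be approximable by one softmax layer (Section~\ref{sec:char}). Its main requirement is additivity under convolution of contexts. Trained and random query-key matrices yield the same class. This class shares only the affine functions of the mean token with that of ReLU attention (Section~\ref{sec:ex1}).
\item We characterize the labels that one layer can interpolate on an arbitrary finite set of inputs (Section~\ref{sec:finite}). This covers finite vocabularies with bounded sequence length.
\item For a fixed query, we show that every layer with low sensitivity to single tokens can be compressed to polylogarithmically many random heads, whatever its size and weights. We deduce matching upper and lower bounds on the risk of learning such layers (Sections~\ref{sec:compress} and~\ref{sec:rate}).
\item We prove that low sensitivity alone gives a sample complexity polynomial in the dimension, at each fixed accuracy (Section~\ref{sec:rate}). For ReLU attention it gives no finite sample complexity (Section~\ref{sec:ex2}).
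\end{itemize}

\subsection{Related work}

\paragraph{Expressivity of attention}
Transformers with feed-forward blocks are universal approximators \cite{yun,kajitsuka}, also on contexts of unbounded length \cite{furuya} and with frozen query-key matrices \cite{dong}. The single-layer universality theorem of \cite{liu} attaches further linear maps to a sequence of fixed length. The lower bounds of \cite{sanford,rajaraman} concern layers of limited size. We study the attention layer alone, at unlimited size.

The closest work is that of Barboni, de Hoop, Furuya and Peyr\'e \cite{barboni}. They relate attention to the cumulant generating function of the context, as we do. They show that injectivity of the tangent kernel on a dataset amounts to linear independence of these functions modulo affine functions, and they verify independence in several cases, including generic discrete contexts. Theorem~\ref{thm:finite} finds all the dependencies among discrete contexts. To our knowledge, the closure of the model (Theorem~\ref{thm:main}) had not been described.

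\paragraph{Generalization of attention}
The bounds of \cite{edelman,trauger,fu} depend weakly or not at all on the sequence length, but they constrain weight norms. Minimax rates for multi-head models of pairwise interactions, under smoothness and head-sparsity constraints, appear in \cite{zucker}. Sensitivity to single tokens is studied in \cite{hahn,bombari} as a property of attention. Here it is the only capacity constraint besides a bound on the output.

\paragraph{Additive statistics}
Mattner \cite{mattner} proved that on the distributions on $\R$ with all moments, the continuous convolution-additive functionals are the finite linear combinations of cumulants. For bounded distributions there are many more. Mu, Pomatto, Strack and Tamuz \cite{mpst} showed that the monotone ones on $\R$ are mixtures of normalized cumulant generating functions. Theorem~\ref{thm:main} requires a result in $\R^d$ with no monotonicity. Extending an additive functional to convolution quotients is an idea of Ruzsa and Sz\'ekely \cite{ruzsa}, also used in \cite{mattner}. We apply it to the derivative of the functional.

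\section{Preliminaries}

An input consists of a query $x_0$ in a compact set $\cQ\subset\R^d$ and keys $x_1,\dots,x_N\in\R^d$, where $N$ is arbitrary. The output is a scalar.

\paragraph{Attention layer}
Suppose that queries, keys and values are affine functions of the tokens. The part of a score that does not involve the key cancels in the softmax, and the value biases add up to a constant. With $\tilde x_0=[x_0;1]$, an $M$-head \emph{layer} is thus a function
\begin{equation}\label{eq:layer0}
f(x_{0:N})=b+\sum_{m=1}^M\frac{\sum_{i=1}^N e^{\ip{W_m\tilde x_0}{x_i}}\ip{v_m}{x_i}}{\sum_{i=1}^N e^{\ip{W_m\tilde x_0}{x_i}}},
\qquad W_m\in\R^{d\times(d+1)},\ v_m\in\R^d,\ b\in\R .
\end{equation}
In a \emph{random-feature layer} the $W_m$ are frozen, with i.i.d.\ centered Gaussian entries, and only $b$ and the $v_m$ are free.

\paragraph{Contexts and cumulants}
The keys enter \eqref{eq:layer0} only through $\mu=\frac1N\sum_i\delta_{x_i}$. We call any compactly supported probability measure a \emph{context}. Put
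\[
Z_\mu(w)=\int e^{\ip wx}\de\mu(x),\qquad \Lambda_\mu=\log Z_\mu,\qquad \kappa_\alpha(\mu)=\partial^\alpha\Lambda_\mu(0).
\]
The $\kappa_\alpha$ are the cumulants of $\mu$, and those of order one form $\mean(\mu)$. Equation \eqref{eq:layer0} becomes
\begin{equation}\label{eq:layer}
f(x_0,\mu)=b+\sum_{m=1}^M\ip{v_m}{\nabla\Lambda_\mu(W_m\tilde x_0)}.
\end{equation}
If $\mu$ and $\nu$ come from sequences $(x_i)$ and $(x'_j)$, their convolution $\mu*\nu$ comes from the sequence of all sums $x_i+x_j'$.

Let $\cP_R$ be the compact space of contexts supported in $[-R,R]^d$, with the weak topology. A \emph{target} is a real function $f_\star(x_0,\mu)$ that is continuous on $\cQ\times\cP_R$ for every $R$. This loses no generality. Layers are continuous and empirical measures are dense in $\cP_R$, so any function of sequences that layers approximate uniformly in $N$ extends continuously.

\paragraph{Additional notation}
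We write $|\cdot|$ for the Euclidean norm and extend $\ip\cdot\cdot$ bilinearly to $\CC^d$. The notation $Z_\eta$ also applies to complex measures $\eta$. A function of contexts is extended to nonzero positive measures by normalizing them. The tilt $\mu^u$ is the context proportional to $e^{\ip ux}\mu$, so that $\partial^\alpha\Lambda_\mu(u)=\kappa_\alpha(\mu^u)$ for $|\alpha|\ge1$. Positive constants $c,C$ may change from line to line.

\section{Expressivity of a softmax attention layer}\label{sec:expr}

\subsection{Characterization of the approximable functions}\label{sec:char}

We say that a family of functions \emph{approximates} $f_\star$ if, for all $R,\eps>0$, some member is within $\eps$ of $f_\star$ on all of $\cQ\times\cP_R$. This is the notion used in \cite{leshno}, with uniformity in the sequence length added. A \emph{cumulant expansion} is a function
\begin{equation}\label{eq:cum}
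b+\ip a{\mean(\mu)}+\sum_{2\le|\alpha|\le K}p_\alpha(x_0)\,\kappa_\alpha(\mu),
\end{equation}
where $b\in\R$, $a\in\R^d$, $K$ is finite and the $p_\alpha$ are polynomials.

\begin{theorem}[Expressivity of softmax attention]\label{thm:main}
For a target $f_\star$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item Layers approximate $f_\star$.
\item Almost surely over an infinite sequence of random matrices $W_1,W_2,\dots$, the random-feature layers built on its initial segments approximate $f_\star$.
\item Cumulant expansions approximate $f_\star$.
\item There are $a\in\R^d$ and $b\in\R$ such that, for every $x_0\in\cQ$:
\begin{enumerate}[label=\textup{(d\arabic*)},leftmargin=2.5em]
\item $f_\star(x_0,\delta_x)=b+\ip ax$ for all $x\in\R^d$;
\item $f_\star(x_0,\mu*\nu)=f_\star(x_0,\mu)+f_\star(x_0,\nu)-b$ for all contexts $\mu,\nu$;
\item for each finite $A\subset\R^d$, the map $p\mapsto f_\star(x_0,\sum_{x\in A}p_x\delta_x)$ is $C^1$ on the open probability simplex.
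\end{enumerate}
\end{enumerate}
When these hold, the maps in \textup{(d3)} are real analytic.
\end{theorem}

Appendix~\ref{app:main} contains the proof. Conditions (d1) and (d2) hold for layers because $\Lambda_{\delta_x}$ is linear and $\Lambda_{\mu*\nu}=\Lambda_\mu+\Lambda_\nu$. The substance of the theorem lies in two other facts. Differentiability in the frequencies survives uniform limits of layers, even when their weights diverge. Moreover, these three conditions are sufficient, with no quantitative bound on the derivatives.

\subsection{Finite vocabularies and bounded length}\label{sec:finite}

Convolution remains the only obstruction when the set of inputs is finite. Consider inputs $(x_0^{(j)},\mu_j)$, $j\in[n]$, with finitely supported contexts. Call $c\in\Z^n$ a \emph{convolution identity} if the inputs with $c_j\ne0$ share one query, and the convolution of the $\mu_j^{*c_j}$ over $c_j>0$ is a translate of the convolution of the $\mu_j^{*|c_j|}$ over $c_j<0$. An empty convolution is $\delta_0$.

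\begin{theorem}[Interpolation]\label{thm:finite}
Some layer takes the values $y_1,\dots,y_n$ on these inputs if and only if there are $a\in\R^d$ and $b\in\R$ such that
\[
\sum_{j=1}^nc_j\big(y_j-b-\ip a{\mean(\mu_j)}\big)=0\qquad\text{for every convolution identity }c .
\]
In that case, almost surely, a random-feature layer with $n$ heads takes these values.
\end{theorem}

The proof, in Appendix~\ref{app:finite}, uses unique factorization of exponential sums. This tool goes back to Ritt \cite{ritt} and has been applied to the identifiability of transformers \cite{konda}.

\subsection{Examples and comparison}\label{sec:ex1}

\begin{example}[Moments of a projection]
The second and third central moments of $\ip{x_0}{x}$ under $x\sim\mu$ are approximable, also after multiplication by any continuous function of $x_0$. The fourth central moment violates (d2), and it becomes approximable once three times the squared variance is subtracted. The function $\ip{x_0}{\mean(\mu)}$ violates (d1) whenever there are two distinct queries.
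\end{example}

\begin{example}[ReLU attention]
The ReLU layers of \cite{fu}, and their limits, have the form $\int F(x_0,x)\de\mu(x)$. By (d1), such a function is approximable by softmax layers only if $F(x_0,x)=b+\ip ax$. The two models are incomparable already on unit-norm tokens. Let $\beta,\beta'$ be orthonormal. On the one-token contexts $\pm\beta,\pm\beta'$, every softmax layer misses $\int\ip\beta x^2\de\mu$ by at least $1/2$. On $\delta_\beta$, $\delta_{-\beta}$ and their average, every ReLU layer misses $\Var_\mu\ip\beta x$ by at least $1/2$.
\end{example}

\begin{example}[Analogies]
Suppose that four embeddings satisfy $x_1+x_4=x_2+x_3$, as the corners of a rectangle inscribed in the sphere do. Then the sequences $(x_1,x_2)*(x_1,x_3)$ and $(x_1,x_2,x_3,x_4)*(x_1)$ give the same context. At any query, every layer therefore obeys
\[
f(x_1,x_2)+f(x_1,x_3)=f(x_1,x_2,x_3,x_4)+f(x_1).
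\]
After repeating tokens, this is a constraint among sequences of length four.
\end{example}

\begin{example}[Additivity does not suffice]
For $d=1$ let $g(\mu)=\int_0^{2\pi}\log|Z_\mu(it)|\de t$. This function is additive and vanishes on point masses. It is continuous on $\cP_R$: weak convergence gives locally uniform convergence of $Z_\mu$, and the finitely many zeros near the segment can be factored out by Hurwitz's theorem. Jensen's formula gives $g((1-p)\delta_0+p\delta_1)=2\pi\log\max\{p,1-p\}$. So (d3) fails and $g$ is not approximable.
\end{example}

\subsection{Overview of techniques}

Fix a query and let $g$ be additive. If a complex measure $q$ has nearly positive weights, then $q*\bar q$ is a positive measure. Hence $q\mapsto\frac12g(q*\bar q)$ extends $g$ to complex frequencies while using only its values on contexts. For a layer this extension is harmonic. Harmonicity passes to uniform limits, which gives (d3).

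For the converse, additivity implies that the derivative of $g$ at $\mu$ in a direction $\eta$ depends only on the ratio $Z_\eta/Z_\mu$. This defines a single linear functional $\tau$ on all such ratios, and the harmonic extension bounds $\tau$ by the supremum of $g$. We prove a Cauchy formula for $\tau$. After a cutoff, it represents the derivative of $g$ along a tilt as an integral of attention heads with slightly complex weights. Analytic continuation replaces these by real heads. Finally we recover $g$ by integrating along tilts, because most large tilts turn a context into nearly a point mass, where $g$ is known.

\section{Learning without constraints on the weights}\label{sec:learn}

We now fix the query, as in pooling with a class token, and write $w_m=W_m\tilde x_0$ for the \emph{heads}. We restrict the function computed by a layer and leave its parameters free.

\begin{definition}
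A layer is \emph{$L$-stable on $S\subset\R^d$} if, for every $N$ and every sequence of $N$ keys in $S$, replacing one key by another point of $S$ changes the output by at most $L/N$.
\end{definition}

Every layer is stable on the unit ball with
\begin{equation}\label{eq:crude}
L\le2\sum_m|v_m|e^{2|w_m|}\cdot 2,
\end{equation}
as we check in Appendix~\ref{app:learn}, but the best $L$ can be arbitrarily smaller. For $0<r<1$, let $\cC_r$ be the set of contexts in the unit ball whose support has diameter at most $2r$. For the unit-norm tokens of \cite{fu}, this says that no two keys are nearly antipodal: $\ip{x_i}{x_j}\ge1-2r^2$.

\subsection{Approximation by few random heads}\label{sec:compress}

\begin{theorem}[Compression]\label{thm:compress}
There are $c,C>0$, depending only on $d$ and $r$, with the following property. Let $T\ge2$ and $\delta\in(0,1)$, and draw $M\ge CT^{2d}\log(T/\delta)$ heads independently from $\mathsf N(0,T^2I_d)$. With probability at least $1-\delta$, for every $L$ and every layer $f$ that is $L$-stable on the unit sphere, some layer $f'$ with the drawn heads satisfies
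\[
\sup_{\mu\in\cC_r}|f(\mu)-f'(\mu)|\le CLe^{-cT}.
\]
A deterministic grid of at most $CT^{2d}$ heads has the same property.
\end{theorem}

Thus a single set of $O(\log^{2d}(L/\eps))$ heads reproduces every $L$-stable layer to accuracy $\eps$, at all sequence lengths. The proof is in Appendix~\ref{app:compress}.

\subsection{Generalization and sample complexity}\label{sec:rate}

Let $\cF_L$ be the class of layers that are $L$-stable on the unit sphere and bounded by $1$ on $\cC_r$. We observe $n$ i.i.d.\ pairs $(\mu,y)$. The context $\mu$ has an arbitrary law $P$ on $\cC_r$, and $y$ equals $f_\star(\mu)$ plus independent standard Gaussian noise.

\begin{theorem}[Minimax rate]\label{thm:rate}
There are $c,C,n_0>0$, depending only on $d$ and $r$, such that for all $L\ge1$ and $n\ge n_0$,
\[
c\,\frac{(\log n)^{2d}}{n}\ \le\ \inf_{\hat f}\ \sup_{P,\ f_\star\in\cF_L}\E\|\hat f-f_\star\|_{L^2(P)}^2\ \le\ C\,\frac{(\log(Ln))^{2d}}{n}.
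\]
Clipped least squares on the grid heads of Theorem~\ref{thm:compress} attains the upper bound. On the random heads it attains this bound times $\log(\log(Ln)/\delta)$, with probability at least $1-\delta$ over the heads.
\end{theorem}

In the worst case over this class, training the query-key matrices can thus improve on random features by at most a factor of order $\log\log n$. The constants above depend on $d$. The next result treats growing $d$.

\begin{theorem}[Polynomial dependence on the dimension]\label{thm:dim}
For all $L\ge1$ and $\eps\in(0,1)$ there is $K=K(L,\eps)$ such that the following holds in every dimension $d$. Consider the layers that are $L$-stable on the unit ball, restricted to contexts in the ball of radius $1/2$ and bounded by $1$ there. This class has an $\eps$-cover in supremum norm of cardinality at most $\exp(Kd^K)$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:learn}. Theorem~\ref{thm:dim} also applies to a finite vocabulary $\cQ$ of queries, by covering one query at a time. Consider a loss $\ell(\hat y,y)$ that is $1$-Lipschitz in $\hat y$ with $|\ell(0,y)|\le1$, and a sample size
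\[
n\ge C\eps^{-2}\big(|\cQ|Kd^K+\log(2/\delta)\big).
\]
By Hoeffding's inequality, with probability $1-\delta$ the empirical and population risks differ by at most $3\eps$ for every layer that meets the hypotheses at each query. This holds for any data distribution and any training procedure.

\subsection{Examples and comparison}\label{sec:ex2}

\begin{example}[Large weights]
For a unit vector $\beta$ and $0<s<1$, take heads $s\beta$ and $0$ with values $\beta/s$ and $-\beta/s$. The layer equals $\frac1s\int_0^s\Var_{\mu^{t\beta}}\ip\beta x\de t$. On the unit ball it is bounded by $1$ and stable with an absolute constant. Its value norms diverge as $s\to0$, so norm-based bounds degenerate on this family, while Theorems~\ref{thm:rate} and~\ref{thm:dim} apply uniformly.
\end{example}

\begin{example}[Stable ReLU layers are not learnable]
At a fixed query, the model of \cite{fu} with trainable weights contains $\int\psi\de\mu$ for every two-layer ReLU network $\psi$. This function is $1$-stable if $|\psi|\le1/2$ on the ball. Such functions shatter every finite set of one-token contexts with margin $1/4$. Their covering numbers are therefore infinite and their minimax risk does not tend to zero. Theorems~\ref{thm:compress}--\ref{thm:dim} depend on the softmax normalization.
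\end{example}

\subsection{Overview of techniques}

We attach to a layer the entire function $G(z)=\sum_m\ip{v_m}ze^{\ip{w_m}z}$. Consider the effect of inserting a token $x$ into a context made of two antipodal tokens, as a function of their log-odds. Its Fourier transform recovers $G$. Stability on the unit ball then gives
\begin{equation}\label{eq:symbol}
|G(x+i\xi)|\le L\cosh(\pi|\xi|/2)\qquad(|x|\le1,\ \xi\in\R^d).
\end{equation}
This bound involves neither the weights nor $M$ nor $d$. It says that, after cancellations, the heads are concentrated near the origin and have controlled growth in frequency. For $\mu\in\cC_r$ the function $\Lambda_\mu$ is holomorphic on a tube of radius $\pi/(2r)>\pi/2$, so its Fourier decay beats this growth. Only positions and frequencies of size $O(\log(L/\eps))$ matter, which explains the exponent $2d$.

\section{Conclusion}

One softmax attention layer approximates exactly the targets that satisfy (d1)--(d3), and these are the limits of cumulant expansions. The class is small enough that low sensitivity replaces all constraints on the parameters. Several questions remain open. Theorem~\ref{thm:main} treats all bounded token sets at once, and we have not described the uniform closure on one fixed sphere. Theorems~\ref{thm:compress} and~\ref{thm:rate} fix the query. The exponent in Theorem~\ref{thm:dim} comes from a compactness argument, and we do not know whether random features achieve polynomial dependence on $d$.

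\appendix

\section{Technical tools}

\begin{lemma}[Zero-free tube]\label{lem:tube}
Let $\mu$ be a context and $w=u+i\omega\in\CC^d$. Suppose that on $\supp\mu$ the function $\ip\omega x$ takes values in an interval of length $2\varphi<\pi$. Then
\[
|Z_\mu(w)|\ge Z_\mu(u)\cos\varphi,\qquad |\partial_kZ_\mu(w)/Z_\mu(w)|\le\max_{x\in\supp\mu}|x_k|/\cos\varphi .
\]
The function $\Lambda_\mu$ extends holomorphically to the open convex set of all such $w$.
\end{lemma}
\begin{proof}
If $t$ is the midpoint of the interval, then $\Re(e^{-it}Z_\mu(w))\ge Z_\mu(u)\cos\varphi$. Also $|\partial_kZ_\mu(w)|\le Z_\mu(u)\max|x_k|$. A zero-free holomorphic function on a convex domain has a logarithm.
\end{proof}

\begin{fact}[Phragm\'en--Lindel\"of {\cite[\S5.6]{titchmarsh}}]\label{fact:pl}
Let $\Phi$ be holomorphic near a closed horizontal strip, bounded on its two edges, and $O(e^{C|\Re\zeta|})$ in the strip. Then $\Phi$ is bounded in the strip. If it has the same limit along both edges as $\Re\zeta\to+\infty$, then it tends to that limit uniformly across the strip. The same holds at $-\infty$.
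\end{fact}

\begin{fact}[Clipped least squares {\cite[Theorem 1]{mvz}}]\label{fact:ls}
Let $(X,Y)\in\R^D\times\R$ satisfy $\E[Y^2\mid X]\le B^2$. Clip the minimum-norm least squares predictor from $n$ i.i.d.\ samples to $[-B,B]$. Its expected squared risk exceeds that of the best linear predictor by at most $8B^2D/(n+1)$.
\end{fact}

\begin{lemma}\label{lem:assouad}
Suppose that a class contains the ball of radius $\sqrt{D/n}$ about $0$ in a $D$-dimensional subspace of $L^2(P)$. Then its minimax squared $L^2(P)$ error, from $n$ samples with standard Gaussian noise, is at least $D/(16n)$.
\end{lemma}
\begin{proof}
For an orthonormal basis $(e_j)$, take the functions $n^{-1/2}\sum_j\sigma_je_j$ with $\sigma\in\{0,1\}^D$. Neighboring sample laws have relative entropy $1/2$, hence total variation distance at most $1/2$. Assouad's lemma \cite[Theorem 2.12]{tsybakov} gives a worst-case expected Hamming error of at least $D/4$. The squared error of any estimator is at least $1/(4n)$ times the Hamming error of its rounded coefficients.
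\end{proof}

\section{Proofs for Section~\ref{sec:expr}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $|\alpha|\ge1$, the quantity $\partial^\alpha\Lambda_\mu(u)=\kappa_\alpha(\mu^u)$ is bounded uniformly over $u\in\R^d$ and $\mu\in\cP_R$. Integrating in one coordinate therefore gives
\begin{equation}\label{eq:avg}
\sup_{\mu\in\cP_R}\Big|\frac1{(2T)^d}\int_{[-T,T]^d}\partial^\alpha\Lambda_\mu(u)\de u\Big|\le\frac{C_{\alpha,R}}T\qquad(|\alpha|\ge2).
\end{equation}
We deduce the theorem from the next two results and prove them afterwards.

\begin{lemma}\label{lem:span}
Layers and cumulant expansions have the same closure in $C(\cQ\times\cP_R)$.
\end{lemma}

\begin{proposition}\label{prop:core}
Let $g$ be a real function of contexts that is continuous on each $\cP_R$, vanishes on point masses, satisfies $g(\mu*\nu)=g(\mu)+g(\nu)$, and is $C^1$ on every finite open simplex. Then on each $\cP_R$ it is a uniform limit of linear combinations of the functions $\mu\mapsto\partial_k\Lambda_\mu(w)$, where $k\in[d]$ and $w\in\R^d$.
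\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost surely the sequence $(W_m)$ is dense, and a head depends continuously on its matrix in the norm of $C(\cQ\times\cP_R)$. So (a) and (b) are equivalent. Lemma~\ref{lem:span} shows that (a) and (c) are equivalent.

\textbf{Step 1. (a) implies (d).} Conditions (d1) and (d2) hold for layers and pass to pointwise limits. Fix $x_0$ and a finite set $A$. Call a complex measure $q$ with support $A$ \emph{acute} if
\[
\Re\big(q(x)\overline{q(x')}\big)>0\qquad\text{for all }x,x'\in A .
\]
The acute measures form an open subset of $\CC^A$ containing the positive ones. For acute $q$ we have $(q*\bar q)(s)=\sum_{x+x'=s}\Re(q(x)\overline{q(x')})$, so $q*\bar q$ is a positive measure with support exactly $A+A$. For real $w$ we have $Z_{q*\bar q}(w)=|Z_q(w)|^2>0$, and hence
\[
\nabla\Lambda_{q*\bar q}(w)=2\Re\big(\nabla Z_q(w)/Z_q(w)\big).
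\]
Thus for every layer $f$, the map $q\mapsto f(x_0,q*\bar q)$ is the real part of a holomorphic function. Its uniform limit $q\mapsto f_\star(x_0,q*\bar q)$ is harmonic, hence real analytic. On positive $q$ this limit equals $2f_\star(x_0,q)-b$. This proves (d3) and the last assertion of the theorem.

\textbf{Step 2. (d) implies (c).} Put $g=f_\star-b-\ip a{\mean(\cdot)}$ and fix $R,\eps$. Each slice $g(x_0,\cdot)$ satisfies the hypotheses of Proposition~\ref{prop:core}. By that proposition and Lemma~\ref{lem:span} for a single query, the slice is within $\eps$ on $\cP_R$ of a function
\[
b'+\ip{a'}{\mean(\mu)}+\sum_{2\le|\alpha|\le K}c_\alpha\kappa_\alpha(\mu).
\]
Evaluating at point masses gives $|b'+\ip{a'}x|\le\eps$ on $[-R,R]^d$. So the sum over $\alpha$ alone is within $2\eps$ of the slice. Since $g$ is uniformly continuous, a partition of unity on $\cQ$ combines finitely many of these sums into a function $\sum_{|\alpha|\ge2}\psi_\alpha(x_0)\kappa_\alpha(\mu)$ within $3\eps$ of $g$, with continuous $\psi_\alpha$. Approximating each $\psi_\alpha$ by a polynomial proves (c).
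\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let a finite signed measure $\pi$ on $\cQ\times\cP_R$ annihilate all cumulant expansions. By Lemma~\ref{lem:tube}, the function $W\mapsto\int\partial_k\Lambda_\mu(W\tilde x_0)\de\pi$ is real analytic on $\R^{d\times(d+1)}$. Its Taylor coefficients at $0$ are integrals of cumulant expansions, so it vanishes identically. By the Hahn--Banach theorem, layers lie in the closure of cumulant expansions.

Conversely, let $\cA$ be the closure of the layers. It contains the constants and, by taking $W=0$, the coordinates of the mean. Differentiate the head $\partial_k\Lambda_\mu(Ux_0+u)$ in $U$ and $u$ and set $U=0$. The difference quotients converge uniformly, so
\begin{equation}\label{eq:member}
x_0^\beta\,\partial^\alpha\Lambda_\mu(u)\in\cA\quad\text{for all }u\in\R^d
\end{equation}
whenever $|\alpha|\ge|\beta|+1$. Fix $\beta$. Suppose that \eqref{eq:member} holds for all $\alpha$ of order $j+1$, where $j\ge2$, and let $|\alpha|=j$. Integration along a segment shows that $x_0^\beta(\partial^\alpha\Lambda_\mu(u)-\partial^\alpha\Lambda_\mu(u'))\in\cA$. Average over $u'\in[-T,T]^d$ and let $T\to\infty$. By \eqref{eq:avg}, this gives \eqref{eq:member} at order $j$. Downward induction gives \eqref{eq:member} for all $|\alpha|\ge2$, and we take $u=0$.
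\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

In this subsection, measures are finitely supported unless they are said to range over $\cP_R$. Define the complex algebra of functions of $w\in\R^d$
\[
\cR=\{Z_\eta/Z_\mu:\ \mu\text{ nonzero and positive},\ \eta\text{ complex},\ \supp\eta\subset\supp\mu\}.
\]
Let $Dg(\mu)[\eta]=\frac{\mathrm d}{\mathrm dt}g(\mu+t\eta)|_{t=0}$ for real $\eta$, and extend it complex-linearly. Differentiating additivity gives $Dg(\mu*\mu')[\eta*\mu']=Dg(\mu)[\eta]$. If $Z_\eta/Z_\mu=Z_{\eta'}/Z_{\mu'}$, then $\eta*\mu'=\eta'*\mu$, so $Dg(\mu)[\eta]=Dg(\mu')[\eta']$. Hence
\[
\tau(Z_\eta/Z_\mu):=Dg(\mu)[\eta]
\]
is well defined on $\cR$. Passing to common denominators shows that $\tau$ is linear.

Call a fraction $Z_\eta/(Z_{q_1}\cdots Z_{q_l})$ \emph{admissible} if each $q_j$ is acute, with support $A_j$, and $\supp\eta\subset A_1+\dots+A_l$. Elements of $\cR$ are admissible, and so are products of admissible fractions. We need three lemmas about $\tau$.

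\begin{lemma}[Holomorphy]\label{lem:holo}
Admissible fractions belong to $\cR$. For fixed $A_1,\dots,A_l$, the value of $\tau$ on them is holomorphic in the weights of $\eta,q_1,\dots,q_l$.
\end{lemma}

\begin{lemma}[Control by the values of $g$]\label{lem:bound}
Let $\mu$ be positive and supported in $[-S,S]^d$, let $|\eta|\le\mu$, and put $q_z=\mu+z\eta$. Then
\begin{equation}\label{eq:harm}
\tau(Z_\eta/Z_\mu)=\frac1\pi\int_0^{2\pi}g\big(q_{e^{it}/2}*\overline{q_{e^{it}/2}}\big)e^{-it}\de t .
\end{equation}
Consequently:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item $|\tau(Z_\eta/Z_\mu)|\le2\sup_{\cP_{2S}}|g|$;
\item if $\gamma$ is positive and supported in $[-S,S]^d$, then $\tau\big(Z_\eta/(Z_\mu(1+Z_\gamma))\big)\to\tau(Z_\eta/Z_\mu)$ as the mass of $\gamma$ tends to zero, uniformly over all such $\mu,\eta,\gamma$.
\end{enumerate}
\end{lemma}

Let $R\ge1$ be an integer. A \emph{grid context} is a context whose support is exactly $\lambda\Z^d\cap[-R,R]^d$, where $1/\lambda$ is a positive integer. Grid contexts are dense in $\cP_R$. Fix an integer $h>6d(R+1)$ and put
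\[
\theta=\frac\pi h,\qquad \chi_t(w)=\prod_{j=1}^d\frac1{1+2t\cosh w_j},\qquad S_u(s)=\frac1{1+e^{h(s-u)}},\qquad \rho(u)=\tau\Big(\prod_{j=1}^dS_{u_j}(w_j)\Big).
\]
By Lemmas~\ref{lem:holo} and~\ref{lem:bound}(i), $\rho$ is continuous and bounded on $\R^d$.

\begin{lemma}[Cauchy formula]\label{lem:cauchy}
Let $\mu$ be a grid context, $t>0$, $k\in[d]$ and $F=\chi_t\,\partial_k\Lambda_\mu$. Then
\begin{equation}\label{eq:cauchy}
\tau(F)=\frac1{(2i\theta)^d}\sum_{\sigma\in\{\pm1\}^d}\sigma_1\cdots\sigma_d\int_{\R^d}\rho(u)\,F(u-i\theta\sigma)\de u .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Let $\cA$ be the closed complex span in $C(\cP_R;\CC)$ of the functions $\mu\mapsto\partial_k\Lambda_\mu(w)$ with real $w$. By taking real parts, it suffices to show that $g\in\cA$.

\textbf{Step 1. Complex heads.} On the tube $R\|\Im w\|_1<\pi/2$, Lemma~\ref{lem:tube} shows that $\partial_k\Lambda_\mu(w)$ is holomorphic in $w$ and jointly continuous in $(\mu,w)$. If a measure on $\cP_R$ annihilates $\cA$, its integral against $\partial_k\Lambda_\mu(w)$ vanishes for real $w$, hence on the whole tube. So $\mu\mapsto\partial_k\Lambda_\mu(w)$ lies in $\cA$ for every $w$ in the tube.

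\textbf{Step 2. Derivatives along tilts.} Define $g_k(\mu)=\tau(\partial_k\Lambda_\mu)=\tau(Z_{x_k\mu}/Z_\mu)$. With $\eta=x_k\mu/R$, the right side of \eqref{eq:harm} is defined and weakly continuous for all $\mu\in\cP_R$. So $g_k$ extends continuously to $\cP_R$.

Let $I_t(\mu)$ denote the right side of \eqref{eq:cauchy}, for any $\mu\in\cP_R$. We have $Rd\theta<\pi/6$. Hence $\partial_k\Lambda_\mu(u-i\theta\sigma)$ is bounded uniformly in $\mu$ and $u$, and $|\chi_t(u-i\theta\sigma)|\le C_te^{-\|u\|_1}$. Since $\rho$ does not depend on $\mu$, Step 1 gives $I_t\in\cA$. Next, $1/\chi_t=1+Z_\gamma$ for a positive $\gamma$ on $[-1,1]^d$ of mass $(1+2t)^d-1$. Lemmas~\ref{lem:bound}(ii) and~\ref{lem:cauchy} show that $I_t\to g_k$ as $t\to0$, uniformly on grid contexts. By density the convergence is uniform on $\cP_R$. Thus $g_k\in\cA$.

\textbf{Step 3. Integration.} For finitely supported $\mu$ the chain rule gives
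\[
g(\mu^u)-g(\mu)=\int_0^1\sum_ku_k\,g_k(\mu^{su})\de s ,
\]
and this extends to $\cP_R$ by continuity. The space $\cA$ is invariant under tilting the argument, because $\nabla\Lambda_{\mu^u}(w)=\nabla\Lambda_\mu(w+u)$. Hence $\mu\mapsto g(\mu^u)-g(\mu)$ lies in $\cA$, and so does its average over $u\in[-T,T]^d$.

The compact set $\{\nu\in\cP_R:|g(\nu)|\ge\eps\}$ contains no point mass. So the trace of the covariance is bounded away from zero on it, and therefore $|g(\mu^u)|\le\eps+C_\eps\sum_k\partial_k^2\Lambda_\mu(u)$. By \eqref{eq:avg}, the average of $g(\mu^u)$ tends to $0$ uniformly in $\mu$ as $T\to\infty$. We conclude that $g\in\cA$.
\end{proof}

\subsubsection{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:holo}]
Multiply numerator and denominator by $\prod_jZ_{\bar q_j}$. The denominator becomes the transform of a positive measure with support $\sum_j(A_j+A_j)$, and this set contains the support of the new numerator. So the fraction lies in $\cR$. Since $g$ is $C^1$, the value of $\tau$ is continuous in the weights. It is linear in $\eta$. For $x\in A_j$ and small $z\in\CC\setminus\{0\}$,
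\[
\frac1z\Big(\frac1{Z_{q_j+z\delta_x}}-\frac1{Z_{q_j}}\Big)=-\frac{Z_{\delta_x}}{Z_{q_j}Z_{q_j+z\delta_x}} .
\]
The difference quotient in the weight $q_j(x)$ is thus the value of $\tau$ on another admissible fraction. By the continuity just proved, it converges as $z\to0$. A continuous function that is holomorphic in each variable is holomorphic.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
For $|z|<1/\sqrt2$ the weights of $q_z$ have arguments in $(-\pi/4,\pi/4)$, so $q_z$ is acute. The real $C^1$ function $\phi(z)=g(q_z*\overline{q_z})$ has Wirtinger derivative
\[
\partial_z\phi=Dg(q_z*\overline{q_z})[\eta*\overline{q_z}]=\tau(Z_\eta/Z_{q_z}).
\]
This is holomorphic by Lemma~\ref{lem:holo}, so $\phi$ is harmonic. Formula \eqref{eq:harm} expresses $\partial_z\phi(0)$ through the first Fourier coefficient of $\phi$ on the circle of radius $1/2$. Part (i) follows at once.

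For (ii), scale $\mu$ to have mass one. Apply \eqref{eq:harm} to $\mu$ and to $\mu+\mu*\gamma$, with the same $\eta$. In the two integrands, $g$ is evaluated at positive measures on $[-4S,4S]^d$ of mass at least $1/4$. They differ in total variation by at most a constant times the mass of $\gamma$, when that mass is at most one. Now use the uniform continuity of $g$ on $\cP_{4S}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cauchy}]
Write $F=Z_{x_k\mu}/Z_\nu$, where $Z_\nu=Z_\mu/\chi_t$. The positive measure $\nu$ has support exactly $\lambda\Z^d\cap[-R-1,R+1]^d$. We treat one coordinate at a time. Constants in this proof may depend on everything except the variable $\zeta$.

Fix $j$. Let $E$ be obtained from $F$ by freezing $w_1,\dots,w_{j-1}$ at complex values with imaginary parts $\pm\theta$. Let $E_\zeta$ be obtained by also freezing $w_j=\zeta$, where $|\Im\zeta|<3\theta/2$. We regard both as functions on $\R^d$ and write $E=Z_\eta/Z_q$ and $E_\zeta=Z_{\eta_\zeta}/Z_{q_\zeta}$. Each weight of $q$ or $q_\zeta$ is a sum of terms with argument at most $3\theta d(R+1)/2<\pi/4$ in absolute value. Hence $q$ and $q_\zeta$ are acute, with a margin independent of $\zeta$. Their supports $A$ and $A'$ are full lattice boxes, flat in the frozen coordinates. Both fractions are admissible.

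We claim that for every $H\in\cR$,
\begin{equation}\label{eq:one}
\tau(HE)=\frac1{2i\theta}\int_\R\tau\big(H\,S_u(w_j)\,(E_{u-i\theta}-E_{u+i\theta})\big)\de u .
\end{equation}
To prove this we integrate, around a long rectangle, the function
\[
\Phi(\zeta)=\tau\Big(H\cdot\frac{E_\zeta-E}{1-e^{h(w_j-\zeta)}}\Big).
\]

\textbf{Step 1. $\Phi$ is holomorphic for $|\Im\zeta|<3\theta/2$.} If $\theta/2<|\Im\zeta|<3\theta/2$, then $\Re(-e^{-h\zeta})>0$. So $1-e^{h(w_j-\zeta)}$ is the transform of an acute measure whose support contains $0$, and Lemma~\ref{lem:holo} applies.

For the middle of the strip, note that $Z_{\eta_\zeta}Z_q-Z_\eta Z_{q_\zeta}$ is a Laurent polynomial in $e^{\lambda w_j}$, has exponents in the box $A+A'$, and vanishes at $w_j=\zeta$. Polynomial division writes it as $(1-e^{\lambda(w_j-\zeta)})Z_{\eta'_\zeta}$, where $\eta_\zeta'$ is supported in $A+A'$ and has weights that are entire in $\zeta$. Thus
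\[
\frac{E_\zeta-E}{1-e^{h(w_j-\zeta)}}=\frac{Z_{\eta'_\zeta}}{Z_q\,Z_{q_\zeta}\,\sum_{l=0}^{h/\lambda-1}e^{l\lambda(w_j-\zeta)}},
\]
which also removes the singularity at $w_j=\zeta$. The last sum is the transform of a measure whose support contains $0$. That measure is acute when $(h-\lambda)|\Im\zeta|<\pi/2$, an open strip containing $|\Im\zeta|\le\theta/2$. Lemma~\ref{lem:holo} applies again, and the two regions overlap.

\textbf{Step 2. Growth.} Cover $|\Im\zeta|\le\theta$ by closed substrips of these two regions. On each, make the denominator positive as in the proof of Lemma~\ref{lem:holo}. The supports do not depend on $\zeta$. The weights of the numerator are at most $Ce^{C|\Re\zeta|}$ in modulus, and those of the denominator are at least $ce^{-C|\Re\zeta|}$. Lemma~\ref{lem:bound}(i) gives $|\Phi(\zeta)|\le Ce^{C|\Re\zeta|}$.

\textbf{Step 3. The edges.} Since $e^{\pm ih\theta}=-1$,
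\begin{equation}\label{eq:edge}
\Phi(u\pm i\theta)=\tau(HS_uE_{u\pm i\theta})-\tau(HS_uE),
\end{equation}
where $S_u=S_u(w_j)$. The weights of $\eta_{u\pm i\theta}$ are $O(e^{R|u|})$. Every weight of $q_{u\pm i\theta}$ has modulus comparable to $e^{(R+1)|u|}$, because $\nu$ is supported on a full box. By Lemma~\ref{lem:bound}(i), the first term of \eqref{eq:edge} is $O(e^{-|u|})$. Moreover,
\[
S_u=\frac1{1+e^{-hu}e^{hw_j}},\qquad 1-S_u=\frac1{1+e^{hu}e^{-hw_j}} .
\]
Lemma~\ref{lem:bound}(ii) shows that $\tau(HS_uE)$ tends to $\tau(HE)$ as $u\to+\infty$ and to $0$ as $u\to-\infty$. By Fact~\ref{fact:pl}, $\Phi$ tends to $-\tau(HE)$ at $+\infty$ and to $0$ at $-\infty$, uniformly for $|\Im\zeta|\le\theta$.

\textbf{Step 4. Conclusion.} Apply Cauchy's theorem on $[-T,T]\times[-\theta,\theta]$ and let $T\to\infty$. This gives
\[
\int_\R\big(\Phi(u-i\theta)-\Phi(u+i\theta)\big)\de u-2i\theta\,\tau(HE)=0 .
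\]
The second term of \eqref{eq:edge} cancels in the integrand, and \eqref{eq:one} follows. Now apply \eqref{eq:one} for $j=1,\dots,d$ in turn, with $H=\prod_{l<j}S_{u_l}(w_l)$. After the last step $F$ is frozen at a constant, which factors out of $\tau$. We obtain \eqref{eq:cauchy} as an iterated integral. It converges absolutely, because $\rho$ is bounded and $F(u-i\theta\sigma)=O(e^{-\|u\|_1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Let $V\subset\R^n$ be the space of value vectors of layers. Subspaces of $\R^n$ are closed, so by Lemma~\ref{lem:span} it is also the space of value vectors of cumulant expansions. Polynomials take arbitrary values at finitely many queries. Hence $y\in V$ if and only if, for some $a$ and $b$, the residuals $y_j-b-\ip a{\mean(\mu_j)}$ have the following property. On each group $J$ of inputs sharing a query, they lie in the span of the vectors $(\kappa_\alpha(\mu_j))_{j\in J}$ with $|\alpha|\ge2$. By analyticity, the orthogonal complement of this span is
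\[
U=\Big\{c\in\R^J:\ \sum_jc_j\Lambda_{\mu_j}\text{ is linear}\Big\}.
\]
The integer vectors in $U$ are exactly the convolution identities supported on $J$. It remains to show that they span $U$.

Let $\Gamma\subset\R^d$ be the group generated by all the tokens. It is free abelian of finite rank. So the real exponential sums with exponents in $\Gamma$ form a Laurent polynomial ring, which has unique factorization and whose units are the monomials. Write $Z_{\mu_j}$ as a unit times $\prod_lP_l^{e_{jl}}$, with pairwise non-associate irreducibles $P_l$. We claim that
\[
U=\Big\{c:\ \sum_jc_je_{jl}=0\text{ for all }l\Big\}.
\]
The right side is spanned by integer vectors. For each such vector, $\prod_jZ_{\mu_j}^{c_j}$ is a monomial equal to $1$ at the origin, so $c\in U$.

Conversely let $c\in U$ and $n_l=\sum_jc_je_{jl}$. Choose $v\in\R^d$ such that $\ip v\cdot$ is injective on the countable set $\Gamma$. Differentiating along $v$ shows that $\sum_ln_l\,\partial_vP_l/P_l$ is constant. After clearing denominators, we see that $P_l$ divides $n_l\partial_vP_l$. Suppose $\partial_vP_l=QP_l$. Comparing the largest and smallest exponents in the order given by $\ip v\cdot$ forces $Q$ to be constant. Then $P_l$ is a monomial, a contradiction. So every $n_l$ is zero, and the claim follows.

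For the last assertion, let $V_m$ be the space of value vectors obtained from the constant and the first $m$ random heads. If $V_m\ne V$, choose $c$ orthogonal to $V_m$ but not to $V$. The analytic map $W\mapsto\sum_jc_j\nabla\Lambda_{\mu_j}(W\tilde x_0^{(j)})$ is not identically zero, so it is almost surely nonzero at $W_{m+1}$. Thus the dimension of $V_m$ increases until $V_m=V$. \qed

\section{Proofs for Section~\ref{sec:learn}}\label{app:learn}

For a layer $f$ with a fixed query, define
\[
\tau(F)=\sum_m\ip{v_m}{\nabla F(w_m)},\qquad G(z)=\tau(e^{\ip z\cdot})=\sum_m\ip{v_m}ze^{\ip{w_m}z}.
\]
Then $f(\mu)=b+\tau(\Lambda_\mu)$ and $\frac{\mathrm d}{\mathrm dt}f(\mu+t\eta)=\tau(Z_\eta/Z_{\mu+t\eta})$. For $x$ and $\mu$ in the unit ball, the gradient of $e^{\ip xw}/Z_\mu(w)$ has norm at most $2e^{2|w|}$. Taking $\eta=\delta_{x'}-\delta_x$ and $0\le t\le1/N$ gives \eqref{eq:crude}.

Fix $\pi/2<s_0<s_1<s_2<\min\{\pi/(2r),3\}$, depending only on $r$, and let $\cT_s=\{w\in\CC^d:|\Im w|\le s\}$. By Lemma~\ref{lem:tube}, for $\mu\in\cC_r$ the function $\Lambda_\mu$ is holomorphic near $\cT_{s_2}$, and
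\begin{equation}\label{eq:grad}
|\partial_k\Lambda_\mu|\le1/\cos(rs_2)\quad\text{on }\cT_{s_2}.
\end{equation}
We use the norms
\[
\|G\|_\circ=\sup_{|x|\le1/2,\ \xi\in\R^d}|G(x+i\xi)|e^{-s_0|\xi|},\qquad \|F\|_*=\sup_{w\in\cT_{s_1}}|F(w)|e^{-|\Re w|/(4\sqrt d)} .
\]
Constants depend only on $d$ and $r$, except in Appendix~\ref{app:dim}.

\subsection{Proof of Theorem~\ref{thm:compress}}\label{app:compress}

\begin{lemma}\label{lem:symbol}
Let $f$ be $L$-stable on a compact set $S$. Then
\begin{equation}\label{eq:infl}
|\tau(e^{\ip x\cdot}/Z_\mu)|\le L\qquad\text{for all }x\in S\text{ and all contexts }\mu\text{ on }S .
\end{equation}
If $S$ is the unit ball, then \eqref{eq:symbol} holds. If $S$ is the unit sphere, then $\|G\|_\circ\le6L$.
\end{lemma}

\begin{lemma}\label{lem:transfer}
For every layer and every $F$ holomorphic near $\cT_{s_1}$ with $\|F\|_*<\infty$, we have $|\tau(F)|\le C\|G\|_\circ\|F\|_*$.
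\end{lemma}

\begin{lemma}\label{lem:zeros}
There is $c_0>0$ with the following property. Let $T\ge2$, and let $H$ be holomorphic near $\cT_{s_2}$ with $|H|\le1$ on $\cT_{s_2}$. Suppose that every $u\in\R^d$ with $|u|\le2T$ is within $c_0/T$ of a real zero of $H$. Then $|H(w)|\le Ce^{-cT}$ for all $w\in\cT_{s_1}$ with $|\Re w|\le T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Suppose that the heads $w'_1,\dots,w'_M$ come within $c_0/T$ of every point of the ball of radius $2T$. A grid of $CT^{2d}$ points does so. For random heads, cover that ball by $CT^{2d}$ balls of radius $c_0/(2T)$. Each has probability at least $cT^{-2d}$ under $\mathsf N(0,T^2I_d)$. With probability $1-\delta$ all of them contain a head, provided $M\ge CT^{2d}\log(T/\delta)$.

We use the standard duality argument of optimal recovery. Let $\cH$ be the real normed space of functions $F$ that are holomorphic near $\cT_{s_2}$, real on $\R^d$ and zero at the origin, with finite norm $\|F\|=\max_k\sup_{\cT_{s_2}}|\partial_kF|$. Let $\cH_0$ be the subspace on which $\nabla F(w'_m)=0$ for all $m$. Take $F\in\cH_0$ with $\|F\|\le1$ and $w\in\cT_{s_1}$. Integrating from $0$ to $w$ gives $|F(w)|\le C|w|$. If $|\Re w|\le T$, Lemma~\ref{lem:zeros} applied to each $\partial_kF$ improves this to $|F(w)|\le C|w|e^{-cT}$. Hence $\|F\|_*\le Ce^{-cT}$.

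By Lemmas~\ref{lem:symbol} and~\ref{lem:transfer}, the restriction of $\tau$ to $\cH_0$ has norm at most $CLe^{-cT}$. Extend it to a functional $\tau_0$ on $\cH$ with the same norm. The difference $\tau-\tau_0$ vanishes on $\cH_0$, so it has the form $F\mapsto\sum_m\ip{v_m'}{\nabla F(w_m')}$. The layer $f'$ with heads $w'_m$, values $v'_m$ and constant $b$ satisfies $f(\mu)-f'(\mu)=\tau_0(\Lambda_\mu)$. By \eqref{eq:grad}, this is at most $CLe^{-cT}$ in modulus on $\cC_r$.
\end{proof}

\subsubsection{Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:symbol}]
Let $\mu$ be an empirical measure and let $t\in(0,1)$ be rational. Then $(1-t)\mu+t\delta_x$ arises by replacing a fraction $t$ of the keys in a suitable sequence with empirical measure $\mu$. So $|f((1-t)\mu+t\delta_x)-f(\mu)|\le Lt$, and by continuity this holds for all contexts on $S$. Letting $t\to0$ and using $\tau(1)=0$ gives \eqref{eq:infl}.

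Let $e$ be a unit vector and $s\in\R$. Let $\mu$ put weights proportional to $\exp(\mp s)$ on $\pm e$, so that $Z_\mu(w)=\cosh(\ip ew-s)/\cosh s$. Then \eqref{eq:infl} reads
\[
\big|\tau\big(\exp\ip xw\,\sech(\ip ew-s)\big)\big|\le L\sech s .
\]
Multiply the expression inside the modulus by $\exp(its)$ and integrate over $s$. We have $\int\sech s\de s=\pi$ and
\[
\int_\R\exp(its)\sech(a-s)\de s=\pi\sech(\pi t/2)\exp(ita).
\]
It follows that $|G(x+ite)|\le L\cosh(\pi t/2)$ for every $x\in S$. For the ball this is \eqref{eq:symbol}.

For the sphere we have this bound when $|x|=1$. Fix a unit vector $e$ and $\xi\in\R^d$. The function $\zeta\mapsto G(\zeta e+i\xi)\exp(\zeta^2)$ tends to zero at infinity in the strip $|\Re\zeta|\le1$. At $\zeta=\pm1+it$ its modulus is at most
\[
L\exp\big(\pi|\xi|/2+\pi|t|/2+1-t^2\big)\le6L\exp(\pi|\xi|/2).
\]
The maximum principle gives the same bound for $G(\zeta e+i\xi)$ at real $\zeta\in[-1,1]$.
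\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $X$ be uniform on $\{\pm1/(2\sqrt d)\}^d$, so that $|X|=1/2$, and put $\Omega(w)=\E e^{\ip Xw}=\prod_j\cosh(w_j/(2\sqrt d))$. Since $s_1/2<\pi/2$, we have $|\Omega(w)|\ge ce^{|\Re w|/(2\sqrt d)}$ on $\cT_{s_1}$. Thus $F/\Omega$ decays exponentially on this tube. Shifting the contour in its Fourier transform gives
\[
F(w)/\Omega(w)=\int\phi(\xi)e^{i\ip\xi w}\de\xi\quad(w\in\R^d),\qquad|\phi(\xi)|\le C\|F\|_*e^{-s_1|\xi|}.
\]
Multiply by $\Omega$ and apply $\tau$, which is a finite sum of derivatives at real points. We get $\tau(F)=\E\int\phi(\xi)G(X+i\xi)\de\xi$. The claim follows because $s_0<s_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zeros}]
We localize the classical sampling argument based on Bernstein's inequality. Fix $u_0\in\R^d$ with $|u_0|\le T$ and put
\[
H_1(w)=H(w)\exp\big(-\ip{w-u_0}{w-u_0}/T\big),\qquad B=\sup_{\R^d}|H_1| .
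\]
On $\cT_{s_2}$ we have $|H_1(w)|\le e^9e^{-|\Re w-u_0|^2/T}$. A contour shift gives $|\widehat{H_1}(\xi)|\le CT^{d/2}e^{-s_2|\xi|}$. Split $H_1$ with a smooth Fourier cutoff that equals $1$ for $|\xi|\le T$ and is the dilation by $T$ of a fixed bump function. The low-frequency part is a convolution, and its gradient is at most $C_0TB$. The gradient of the remainder is at most $Ce^{-T}$, because $s_2>1$.

Take $c_0=1/(2C_0)$. If $|u-u_0|\le T$, comparison with a nearby zero gives $|H_1(u)|\le B/2+Ce^{-T}$. Otherwise $|H_1(u)|\le e^{-T}$. Hence $B\le Ce^{-T}$. For a unit vector $v$, apply the three-lines theorem to $\zeta\mapsto H_1(u_0+\zeta v)$ on $0\le\Im\zeta\le s_2$. For $0\le s\le s_1$ it gives
\[
|H(u_0+isv)|\le|H_1(u_0+isv)|\le Ce^{-(1-s_1/s_2)T}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\textbf{Upper bound.} Take $T=C\log(Ln)$ in Theorem~\ref{thm:compress}, so that the approximation error is at most $n^{-1/2}$. Layers with $M$ fixed heads form a linear model with $dM+1$ features, and $\E[y^2\mid\mu]\le2$. By Fact~\ref{fact:ls}, least squares clipped at $\sqrt2$ has expected squared error at most $1/n+16(dM+1)/(n+1)$. Inserting the two values of $M$ gives both upper bounds.

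\textbf{Lower bound.} Let $T$ be a positive integer, and let $w_m$ run over the $D=T^{2d}$ points of $T^{-1}\{1,\dots,T^2\}^d$. For $a\in\R^D$ put $f_a(\mu)=\sum_ma_m\partial_1\Lambda_\mu(w_m)$. Then $|f_a|\le\|a\|_1$, and by \eqref{eq:crude} the layer $f_a$ is $e^{CT}\|a\|_1$-stable. We construct a law $P$ such that
\begin{equation}\label{eq:cond}
\|f_a\|_{L^2(P)}\ge e^{-CT}\|a\|_1\qquad\text{for all }a .
\end{equation}

Assume $\|a\|_1=1$. Put $\lambda=r/\sqrt d$, $\psi(w)=\prod_j\sech(\lambda w_j)$ and $\rho_a(u)=\sum_ma_m\partial_1\psi(w_m-u)$. We have $|\widehat\psi(\xi)|\ge ce^{-C|\xi|}$, and the functions $e^{i\ip\xi{w_m}}$ are orthogonal on the cube $[1,1+2\pi T]^d$. Plancherel's theorem restricted to this cube gives $\|\rho_a\|_{L^2}\ge e^{-CT}$. Since $\|\rho_a\|_{L^1}\le C$, it follows that $\sup|\rho_a|\ge e^{-C_1T}$. Moreover, $\rho_a$ is $C$-Lipschitz and $|\rho_a(u)|\le Ce^{-\lambda(\|u\|_\infty-T)}$. So there is a set $U$ of at most $e^{CT}$ points, independent of $a$, with $\max_U|\rho_a|\ge e^{-C_1T}/2$.

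For $u\in U$, let $\beta_u$ be the positive measure on $\{\pm\lambda\}^d$ with $Z_{\beta_u}(w)=1/\psi(w-u)$. For $0<t<1$,
\[
f_a(\beta_u+t\delta_0)-f_a(\beta_u)=\sum_ma_m\frac{t\,\partial_1\psi(w_m-u)}{1+t\psi(w_m-u)}=t\rho_a(u)+O(t^2).
\]
Take $t=ce^{-C_1T}$ with $c$ small. Let $P$ be uniform on the normalizations of $\beta_u$ and $\beta_u+t\delta_0$ for $u\in U$. These lie in $\cC_r$, and \eqref{eq:cond} follows. A small perturbation makes their weights rational and preserves \eqref{eq:cond} with a larger $C$, so $P$ can be supported on finite sequences.

By \eqref{eq:cond}, the class $\cF_1\subset\cF_L$ contains the ball of radius $e^{-C_2T}$ in a $D$-dimensional subspace of $L^2(P)$. Choose $T=\lfloor\log n/(4C_2)\rfloor$. For large $n$ this radius is at least $n^{-1/4}\ge\sqrt{D/n}$. Lemma~\ref{lem:assouad} gives the lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

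Here $r=1/2$, and no constant depends on $d$. Let $f,f'$ belong to the class, with constants $b,b'$ and associated functions $G,G'$. Note that $b=f(\delta_0)\in[-1,1]$.

\textbf{Step 1. Reduction to short contexts.} Let $\mu$ be a context in the ball of radius $1/2$. Draw $x_1,\dots,x_k$ independently from $\mu$ and put
\[
\nu_j=\frac1k\sum_{l\le j}\delta_{x_l}+\frac{k-j}k\mu,\qquad\text{so that}\qquad \nu_j=\nu_{j-1}+\frac1k\eta,\quad\eta=\delta_{x_j}-\mu .
\]
At a point $\nu$ of this segment, the second derivative of $f$ in the direction $\eta$ is $-\tau(Z_{\eta*\eta}/Z_{\nu*\nu})$. Both convolutions are supported in the unit ball, and $\eta*\eta$ has total variation at most $4$. By \eqref{eq:infl}, the second derivative is at most $4L$ in modulus. The first derivative at $\nu_{j-1}$ has mean zero over $x_j$. Hence $|\E f(\nu_j)-\E f(\nu_{j-1})|\le2L/k^2$, and so $|f(\mu)-\E f(\nu_k)|\le2L/k$.

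\textbf{Step 2. Reduction to $G$.} The context $\nu_k$ lies in a subspace of dimension at most $k$. On contexts in that subspace, $f-f'$ is a layer with projected heads and values, and its associated function is the restriction of $G-G'$. Apply Lemma~\ref{lem:transfer} and \eqref{eq:grad} in that subspace. Together with Step 1 this gives
\[
|f(\mu)-f'(\mu)|\le4L/k+|b-b'|+C_k\|G-G'\|_\circ .
\]
Take $k=\lceil12L/\eps\rceil$ and $\eps'=\eps/(3C_k)$. It suffices to split the class into $\exp(Kd^K)$ parts, within each of which $|b-b'|\le\eps/3$ and $\|G-G'\|_\circ\le\eps'$.

\textbf{Step 3. Reduction to finitely many Taylor coefficients.} Choose $T\ge1$ with $2Le^{-(s_0-\pi/2)T}\le\eps'$. By \eqref{eq:symbol}, the points with $|\xi|>T$ contribute at most $\eps'$ to $\|G-G'\|_\circ$. Now let $z=x+i\xi$ with $|x|\le1/2$ and $|\xi|\le T$. On the rectangle
\[
\Omega=\{\zeta\in\CC:\ |\Re\zeta|<3/2,\ |\Im\zeta|<1/(4T)\}
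\]
we have $|\Re(\zeta z)|\le1$ and $|\Im(\zeta z)|\le2T$. So $\phi(\zeta)=(G-G')(\zeta z)$ is bounded by $2L\cosh(\pi T)$ on $\Omega$.

There are $J$ and $\eps''>0$, depending only on $L,T,\eps'$, with the following property. If a holomorphic function $\phi$ on $\Omega$ obeys this bound, and its Taylor coefficients at $0$ up to order $J$ are at most $\eps''$ in modulus, then $|\phi(1)|\le\eps'$. Otherwise Montel's theorem would produce a holomorphic function on $\Omega$ with zero Taylor series at $0$ and a nonzero value at $1$.

The $j$th coefficient of our $\phi$ is $(G_j-G'_j)(z)$, where $G_j$ is the homogeneous part of $G$ of degree $j$. The polynomial $G_j$ lies in a real vector space of dimension at most $d^j$. By \eqref{eq:symbol} and Cauchy's estimate, its supremum norm on the unit ball of $\CC^d$ is at most $L\cosh(\pi/2)$. For each $j\le J$, split this norm ball into sets of diameter at most $\eps''(T+1)^{-J}$. By the volume bound, $\exp(Cd^j)$ sets suffice, where $C$ depends only on $L$ and $\eps$. Since $|z|\le T+1$, two functions whose parts lie in the same sets satisfy $\|G-G'\|_\circ\le\eps'$. Splitting also the range of $b$ into intervals of length $\eps/3$ completes the proof. \qed

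\end{document}
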